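\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Sharp Convergence Thresholds for Gradient Based User Selection in Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when federated learning (FL) converges if a base station assigns its resource blocks according to the gradient norms that its users report. Each local loss is strongly convex with condition number $\kappa$, the learning rate tends to zero, and the received updates are averaged. For selection probabilities proportional to the norms, the long-run behavior is shown to be governed by the number $D=(\kappa-5)_+^2/(24(\kappa+1))$. If $D<1$, training has a unique limit, and the worst-case asymptotic convergence time of the mean dynamics is exactly $1/(1-D)$ times that of unbiased selection. If $D<2$, that is, $\kappa<29+12\sqrt6$, every limit point of the algorithm is almost surely an equilibrium. Above this threshold there are losses for which, from every initial model, the algorithm almost surely fails to converge. In general the attractor has Hausdorff dimension at most $D$, and training can imitate every smooth $k$-dimensional differential equation if and only if $k<D$. These results are proved for a general weight function of the norm, and those on the mean dynamics also cover smooth gradient clipping. Finally, reserving one resource block for a permanently connected user is shown to permit persistent oscillation for every $\kappa>1$.
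\end{abstract}

{\small\emph{Index Terms} --- Federated learning; user selection; convergence time; gradient clipping; dynamical systems.}

\section{Introduction}
In wireless federated learning (FL), a base station (BS) usually has far fewer resource blocks (RBs) than users, so it must decide in each round whose update to receive. A gradient norm costs one scalar to report and appears to measure how much an update matters. Chen, Poor, Saad, and Cui \cite{chen} therefore select users with probabilities proportional to their gradient norms and average the received models. They also keep one user connected at all times, to supply the input of a neural network that predicts the missing models. The selection rule is meant to shorten training, and its positive probabilities are meant to preserve the optimal loss. Whether this works depends on a feedback loop: the model determines the reports, and the reports determine which losses are minimized.

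Selection rules of this type have been analyzed in several works. The authors in \cite{amiri} scheduled devices by their update norms and channels. In \cite{ren} and \cite{ocs}, each update is divided by its selection probability, which removes the feedback from the expected step. The work in \cite{stein} kept the feedback and proved a speedup for consistent linear systems, where all losses have a common minimizer. For heterogeneous losses, \cite{chen,cho,xu} bounded the error of biased selection up to a residual term. Clipping also weights each gradient by a function of its norm. Its bias was studied in \cite{clipgeo,kolo}, and \cite{song} showed that the clipped field need not be a gradient. The authors in \cite{charles} showed the same for federated averaging with local steps. However, a bound with a residual term does not say whether the model ever comes to rest, and a field that is not a gradient may still be convergent. To our knowledge, it was not known when norm based selection converges on heterogeneous strongly convex losses, or what it can do when it does not.

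We answer both questions with exact constants. Our contributions are the following.
\begin{itemize}
\item We find an explicit number $D$, depending on the rule and the condition number, that bounds the dimension of the attractor for any number of users and any model size. It gives the exact worst-case convergence rate when $D<1$, and almost sure convergence to the set of equilibria when $D<2$.
\item We prove a matching converse. The rule can imitate all $k$-dimensional differential equations exactly when $k<D$. When $D>2$, the random algorithm itself can fail to converge with probability one. When $D>3$, least-squares losses suffice to imitate the Lorenz equations.
\item We show that the permanently connected user of \cite{chen} removes the safe range of condition numbers altogether. We also show that, if the condition number is unrestricted, every smooth symmetric rule that favors larger reports can oscillate, already with three users.
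\end{itemize}
The positive results apply the volume contraction method of \cite{do,smith,lm}. The idea of placing prescribed dynamics on an attracting manifold comes from \cite{smale,polacik}, and a universality result for learning in games appears in \cite{andrade}.

Section II sets up the model, and Section III states the results. Section IV gives numerical values and an example, and Section V concludes. The theorems are proved in the Appendix.

\section{System Model and Problem Formulation}
One BS and $U$ users train a model $x\in\R^d$. User $i$ holds a fraction $q_i>0$ of the data and has a twice continuously differentiable loss $F_i$ with
\begin{equation}\label{eq:class}
\mu I\preceq\nabla^2F_i(x)\preceq LI,\qquad \kappa=L/\mu>1 .
\end{equation}
The training loss is $F=\sum_iq_iF_i$. For given $\mu$ and $L$, an \emph{instance} is any choice of $d$, $U$, $q_i$ and $F_i$. We write $g_i=\nabla F_i$, $\bar\kappa=(\kappa+1)/2$, and $|\cdot|$ for the Euclidean norm.

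\subsection{User Selection Model}
User $i$ reports $s_i=|g_i(x)|$ and is selected with probability
\begin{equation}\label{eq:rule}
\pi_i(x)=\frac{q_i\varphi(s_i)}{Z(x)},\qquad Z(x)=\sum_jq_j\varphi(s_j).
\end{equation}
The weight function $\varphi$ is continuous on $[0,\infty)$, and smooth and positive on $(0,\infty)$. We assume that $s\varphi'(s)\to0$ as $s\to0$ and that
\[
p(s)=s\varphi'(s)/\varphi(s)>-1\qquad(s>0).
\]
The probabilities of \cite{chen} correspond to $\varphi(s)=s$, for which $p=1$. Unbiased selection corresponds to $\varphi=1$.

\subsection{Training Procedure}
In round $t$, the BS fills its $R$ RBs with independent draws $i_1,\dots,i_R$ from $\pi(x_t)$ and sets
\begin{equation}\label{eq:alg}
x_{t+1}=x_t-\frac{\lambda_t}{R}\sum_{r=1}^Rg_{i_r}(x_t).
\end{equation}
If $Z(x_t)=0$, all gradients vanish and the model stays where it is. The learning rates satisfy $0<\lambda_t\le1/L$, $\sum\lambda_t=\infty$ and $\sum\lambda_t^2<\infty$. The \emph{mean dynamics} of \eqref{eq:alg} are
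\begin{equation}\label{eq:ode}
\dot x=X(x)=-\sum_i\pi_i(x)g_i(x).
\end{equation}
A \emph{trajectory} is a solution of \eqref{eq:ode}. An \emph{equilibrium} is a zero of $X$, and it need not minimize $F$.

No predicted models enter \eqref{eq:alg}. In \cite{chen}, this is the case for the first baseline and whenever the predictions fail the accuracy test. The permanently connected user is added in Section III-C.

\subsection{Problem Formulation}
By \eqref{eq:class}, $\ip{g_i(x)}{x}>0$ for all $i$ when $|x|$ is large. Hence some closed ball $\mathcal B$ is entered, and never left, by every trajectory. The \emph{attractor} $\mathcal A$ is the intersection of the forward images of $\mathcal B$. It is the largest compact invariant set. We ask how fast training converges in the worst case, when it converges at all, and how complicated the motion on $\mathcal A$ can be. The last question needs a definition.

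\begin{definition}\label{def:sim}
A selection rule \emph{simulates} a smooth vector field $Y$ on $\R^k$ if, for all $\rho\ge2$ and $\eta>0$, there are an instance, linear coordinates $(y,z)\in\R^k\times\R^{d-k}$, a map $\psi$ with $\|\psi\|_{C^1}\le\eta$, and $\varepsilon>0$ such that, inside the ball $|(y,z)|\le\rho$:
\begin{enumerate}
\item the graph $z=\psi(y)$ is invariant, and $|z-\psi(y)|$ decays exponentially along trajectories;
\item on the graph, $\dot y=\varepsilon\hat Y(y)$ with $\|\hat Y-Y\|_{C^1}\le\eta$.
\end{enumerate}
The simulation is \emph{global} if every trajectory enters this ball and stays in it.
\end{definition}
A simulation reproduces every bounded feature of $Y$ that survives small $C^1$ perturbations, such as a hyperbolic limit cycle or a hyperbolic strange attractor.

\section{Convergence of Gradient Based User Selection}
For $-4/(\kappa+3)\le p\le4/(\kappa-1)$, put $D_p=\max\{0,-p\}$. For all other $p>-1$, put
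\begin{equation}\label{eq:Dp}
D_p=\frac{\big(p(\kappa-1)-4\big)^2}{8(p+2)(\kappa+1)} .
\end{equation}
Our results on the rule \eqref{eq:rule} are stated in terms of
\[
D=\sup_{s>0}D_{p(s)} .
\]

\subsection{Convergence Analysis}
\begin{theorem}\label{th:1}
The following hold for every instance.
\begin{enumerate}
\item[(a)] The Hausdorff dimension of $\mathcal A$ is at most $D$.
\item[(b)] If $D<2$, every trajectory converges to an equilibrium, and almost surely every limit point of $(x_t)$ is an equilibrium.
\item[(c)] If $D<1$, there is a single equilibrium $\bar x$, the iterates converge to it almost surely, and every trajectory satisfies
\[
\limsup_{t\to\infty}\,t^{-1}\log|x(t)-\bar x|\le-\mu(1-D).
\]
The constant $1-D$ is best possible, even for four users with quadratic losses in the plane.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix A.
\end{proof}

By part (c), the worst-case time that the mean dynamics need to come within $\epsilon$ of their limit grows as $\log(1/\epsilon)/(\mu(1-D))$. Unbiased selection has $D=0$. Thus no weight function improves this worst case, although it may help on particular instances.

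\subsection{Sharpness of the Thresholds}
\begin{theorem}\label{th:2}
Let $k\ge1$. The rule \eqref{eq:rule} simulates every smooth vector field on $\R^k$ if and only if $k<D$. If $k<D$, one can take $d=k+2$ and equal data sizes, and in addition:
\begin{enumerate}
\item[(a)] if $Y(y)=-y$ for $|y|\ge1$, the simulation can be made global;
\item[(b)] if $Y$ is a polynomial field of degree at most two with $Y(0)=0$, all losses can be taken quadratic.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

The randomness of the selection does not restore convergence.

\begin{corollary}\label{co:1}
Let $D>2$ and $\lambda_t=\lambda_1t^{-\gamma}$ with $1/2<\gamma\le1$. There is an instance with $d=4$ such that, for every $R$ and every initial model, the sequence $(x_t)$ almost surely fails to converge and has limit points that are not equilibria.
\end{corollary}
\begin{proof}
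The proof is at the end of Appendix B.
\end{proof}

\begin{corollary}\label{co:2}
For $\varphi(s)=s$, we have $D>k$ if and only if
\[
\kappa>\kappa_k=5+12k+12\sqrt{k(k+1)} .
\]
Hence the limit is always unique for $\kappa<17+12\sqrt2$, while above this value there can be any number of stable equilibria. Convergence to the set of equilibria is guaranteed for $\kappa<29+12\sqrt6$ and can fail above this value.
\end{corollary}
\begin{proof}
Here $D=(\kappa-5)_+^2/(24(\kappa+1))$, which increases for $\kappa\ge5$ and equals $k$ at $\kappa_k$. Apply Theorem~\ref{th:1}, Corollary~\ref{co:1}, and Theorem~\ref{th:2} with a scalar field that has many simple zeros.
\end{proof}

\subsection{A Permanently Connected User and Other Rules}
Let the data sizes be equal. A general norm based rule replaces the average in \eqref{eq:alg} by a random convex combination of the gradients, with expected weights $w_i(s_1,\dots,s_U)$. Its mean dynamics are $\dot x=-\sum_iw_ig_i$. If user $0$ always holds one of $R\ge2$ RBs, as in \cite{chen}, and the other RBs are drawn in proportion to the norms, then
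\begin{equation}\label{eq:anchor}
w_0=\alpha=\frac1R,\qquad w_i=\frac{(1-\alpha)s_i}{\sum_{j\ne0}s_j}\quad(i\ne0).
\end{equation}
We identify a scalar equation
\begin{equation}\label{eq:scalar}
v^{(n)}=\mathcal N(v,\dot v,\dots,v^{(n-1)}),
\end{equation}
where $\mathcal N$ is smooth, with its vector field on $\R^n$.

\begin{theorem}\label{th:3}
\emph{(a)} For every $\kappa>1$, $R\ge2$ and $n\ge1$, the rule \eqref{eq:anchor} simulates every equation \eqref{eq:scalar}.

\emph{(b)} Fix $U\ge3$. Let $w$ be equivariant under permutations of the users. Suppose that $w$ is $C^1$ near some point $(s,\dots,s)$ with $s>0$, and that $\partial w_1/\partial s_1>0$ there. If $\mu$ and $L$ may depend on the instance, then $w$ simulates every equation \eqref{eq:scalar}.
\end{theorem}
\begin{proof}
The proof is in Appendix C.
\end{proof}

Part (b) covers drawing $R<U$ users without replacement in proportion to their norms. It also covers choosing the $R$ largest reports when the reports carry independent Gaussian noise of equal variance.

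\begin{corollary}\label{co:3}
In both cases there is an instance with an attracting periodic orbit $O$. If training starts close enough to $O$, the probability that it stays bounded away from all equilibria tends to one as $\sum_t\lambda_t^2\to0$.
\end{corollary}
\begin{proof}
Simulate the van der Pol equation, which has a hyperbolic attracting cycle. Choose $r$ and $T$ so that trajectories starting within $r$ of $O$ stay at distance at least $r$ from the equilibria, and are within $r/2$ of $O$ from time $T$ on. By Doob's inequality, the accumulated selection noise is uniformly small with probability tending to one. On that event, Gronwall's inequality keeps the iterates within $r/2$ of a trajectory over any block of rounds whose learning rates sum to at most $T+1$. Induct over blocks with sums in $[T,T+1]$.
\end{proof}

\section{Numerical Values and Analysis}
Table~\ref{tab} lists the condition numbers at which $D$ reaches $1$, $2$ and $3$, computed from \eqref{eq:Dp}. The last row is the smooth clipping function of \cite{bu}, for which $D=(\kappa+3)^2/(8(\kappa+1))$. Clipping omits the factor $1/Z$, which changes the speed of the trajectories but not their paths. So smoothly clipped gradient flow always converges for $\kappa<5+4\sqrt2$ and can cycle above this value.

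\begin{table}[h]
\caption{Critical condition numbers}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\varphi(s)$ & Many limits & Limit cycles & All 3-D fields\\
\hline
$s$ & 33.97 & 58.39 & 82.57\\
$s^2$ & 13.93 & 22.31 & 30.49\\
$1/(c+s)$, $c>0$ & 1 & 10.66 & 18.80\\
\hline
\end{tabular}
\end{table}

A small example shows the mechanism. Take $\varphi(s)=s$, write the model as $(y,z)\in\R^2$, and give four users the losses
\[
\pm(y+\varsigma z)+y^2-7\varsigma yz+25z^2,\qquad\varsigma\in\{-1,1\}.
\]
Each has condition number $51$, and $F=y^2+25z^2$. On the axis $z=0$, the gradients are $(2y\pm1,\varsigma(-7y\pm1))$, with norms $\sqrt2(1\mp5y/2)+O(y^2)$. This gives $\dot y=y/2+O(y^2)$, so the optimum is an equilibrium but an unstable one. The users who push the model away from the optimum report the larger norms. They owe this to their $z$-components, which cancel in the expected step.

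Reports of loss values behave differently. If $\pi_i\propto q_i\Psi'(F_i)$ with $\Psi'$ positive and nondecreasing, the mean field is a positive multiple of $-\nabla\sum_iq_i\Psi(F_i)$. This potential is strictly convex and coercive, so the trajectories converge for every $\kappa$.

Our results concern the worst case. The oscillations that we construct are small compared with the distances between the users' own minimizers, so they are consistent with bounds that have a residual term. We do not decide convergence at exactly $D=2$, and the smoothness assumptions exclude hard clipping and noiseless selection of the $R$ largest norms.

\section{Conclusion}
We have determined the condition numbers at which norm based user selection loses uniqueness of its limit, loses convergence, and becomes able to imitate arbitrary dynamics of each dimension. Strong convexity, vanishing learning rates and positive selection probabilities together do not make FL converge. With a permanently connected user, they do not suffice even when $\kappa$ is arbitrarily close to one. Dividing each update by its selection probability, as in \cite{ren,ocs}, therefore protects the stability of training as well as the location of its limit.

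\section*{Appendix}
We take $\mu=1$ and $L=\kappa$. This amounts to rescaling the losses, the time and the argument of $\varphi$, and it leaves $D$ unchanged. Put
\[
G(g)=\varphi(|g|)g,\qquad \tilde X=ZX=-\sum_iq_iG(g_i).
\]
For a unit vector $u$ and $s>0$,
\begin{equation}\label{eq:DG}
G'(su)=\varphi(s)M_u,\qquad M_u=I+p\,uu^T\succ0,
\end{equation}
where $p=p(s)$ and a prime on a vector field denotes its Jacobian. By our assumptions $G$ is $C^1$, with $G'(0)=\varphi(0)I$.

\subsection{Proof of Theorem \ref{th:1}}
The case $k=1$ of the next lemma is a form of the classical eigenvalue bound for Jordan products \cite{strang}.

\begin{lemma}\label{le:1}
Let $p>-1$, $|u|=1$ and $I\preceq H\preceq\kappa I$. For every orthogonal projection $P$ of rank $k\ge1$,
\[
\tr(PM_uH)\ge k-D_p .
\]
For any unit vector $e\in\R^2$, there are such $u$ and $H$ on $\R^2$ with $\ip{e}{M_uHe}=1-D_p$.
\end{lemma}
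\begin{proof}
Choose an orthonormal basis $e,e_2,\dots,e_k$ of the range of $P$ with $e_j\perp u$ for $j\ge2$. Then $\ip{e_j}{M_uHe_j}=\ip{e_j}{He_j}\ge1$, and it remains to treat $e$.

The number $r=|M_ue|$ lies between $1$ and $1+p$. Since $M_u^2=(2+p)M_u-(1+p)I$, we have $\ip{M_ue}{e}=(r^2+1+p)/(2+p)$. Write $H=\bar\kappa I+\frac{\kappa-1}2S$ with $\|S\|\le1$. Then
\begin{equation}\label{eq:quad}
\ip{M_ue}{He}\ge\bar\kappa\,\frac{r^2+1+p}{2+p}-\frac{\kappa-1}2\,r .
\end{equation}
The right side has its minimum over $\R$ at
\[
r^*=\frac{(\kappa-1)(2+p)}{2(\kappa+1)}<\max\{1,1+p\}.
\]
We have $r^*\le\min\{1,1+p\}$ exactly when $-4/(\kappa+3)\le p\le4/(\kappa-1)$. In that case the minimum over the allowed $r$ is at the left endpoint and equals $\min\{1,1+p\}=1-D_p$. Otherwise it is at $r^*$ and equals
\[
\frac{(\kappa+1)(1+p)}{2(2+p)}-\frac{(\kappa-1)^2(2+p)}{8(\kappa+1)}=1-D_p .
\]
In $\R^2$, every allowed $r$ occurs for some $u$, and \eqref{eq:quad} is an equality when $S$ is the reflection that sends $e$ to $-M_ue/r$.
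\end{proof}

Suppose first that $Z$ vanishes at some $\bar x$. Then $\bar x$ minimizes every $F_i$. Hence $|x(t)-\bar x|\le e^{-t}|x(0)-\bar x|$ and $|x_{t+1}-\bar x|\le(1-\lambda_t)|x_t-\bar x|$, and all the upper bounds follow. From now on $Z>0$, so $X$ and the $C^1$ field $\tilde X$ have the same oriented orbits. Let $\Phi_t$ be the flow of $\tilde X$.

By \eqref{eq:DG} and Lemma~\ref{le:1}, every orthogonal projection $P$ of rank $k$ satisfies
\begin{equation}\label{eq:trace}
\tr\big(P\tilde X'(x)\big)\le-(k-D)Z(x).
\end{equation}
Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of the symmetric part of $\tilde X'(x)$. Projecting on the leading eigenvectors gives
\begin{equation}\label{eq:sum}
\nu_1+\dots+\nu_k\le-(k-D)Z,\qquad1\le k\le d .
\end{equation}

\emph{Part (c).} An equilibrium $\bar x$ exists by Brouwer's theorem, since $\tilde X$ points into $\mathcal B$. Let $\bar Z(x)$ be the mean of $Z$ on the segment from $\bar x$ to $x$. Integrating \eqref{eq:trace} with $k=1$ along this segment gives
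\[
\ip{X(x)}{x-\bar x}\le-(1-D)\frac{\bar Z(x)}{Z(x)}|x-\bar x|^2 .
\]
The ratio $\bar Z/Z$ is continuous, positive, and equal to $1$ at $\bar x$. So $\mathcal A=\{\bar x\}$ and the rate follows. Almost sure convergence will follow from (b).

For sharpness, fix $s$, let $p=p(s)$, and take $u,H$ from Lemma~\ref{le:1} with $e=e_1$. Use the two losses $\pm s\ip ux+\frac12x^THx$ and their mirror images in the first axis, with equal weights. That axis is invariant, $X(0)=0$, and $X'(0)e_1=-(1-D_p)e_1$. Nonzero trajectories on the axis thus have exponent $-(1-D_p)$. Now let $D_{p(s)}$ approach $D$.

\emph{Part (a).} By (c), we may assume $1\le D<d$. We use the following theorem \cite{do,smith}: if $\nu_1+\dots+\nu_k+\theta\nu_{k+1}<0$ on a compact invariant set of a $C^1$ field, with $0\le\theta\le1$, then that set has Hausdorff dimension at most $k+\theta$. A convex combination of \eqref{eq:sum} for $k$ and $k+1$ bounds this expression by $-(k+\theta-D)Z$. Let $k+\theta$ decrease to $D$.

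\emph{Part (b).} Smith's theorem \cite{smith,lm} states that if a $C^1$ field on $\R^d$ has a bounded absorbing set and $\nu_1+\nu_2<0$ everywhere, then each trajectory converges to an equilibrium. With \eqref{eq:sum}, this proves the first claim, the case $d=1$ being trivial.

The iterates are bounded, because
\[
|x_{t+1}|\le(1-\lambda_t)|x_t|+\lambda_t\max_i|g_i(0)| .
\]
They satisfy $x_{t+1}=x_t+\tilde\lambda_t\tilde X(x_t)+\lambda_t\Xi_t$, where $\tilde\lambda_t=\lambda_t/Z(x_t)$ and the $\Xi_t$ are bounded martingale differences. Thus $\tilde\lambda_t\to0$, $\sum\tilde\lambda_t=\infty$, and $\sum\lambda_t\Xi_t$ converges almost surely. Under these conditions the set $\mathcal L$ of limit points is compact, invariant and internally chain recurrent \cite[Prop.~4.1, Thm.~5.7]{benaim}. The last property means that for $a'\in\mathcal L$ and $\eta,\tau>0$, there are points $a_0=a',a_1,\dots,a_m=a'$ of $\mathcal L$, with $m\ge1$, and times $t_j\ge\tau$ such that $|\Phi_{t_j}(a_j)-a_{j+1}|<\eta$. Note that $\mathcal L\subseteq\mathcal A$.

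Suppose that $a\in\mathcal L$ and $\tilde X(a)\ne0$. Take a small disk $\Sigma$ centered at $a$ and orthogonal to $\tilde X(a)$, and take $\tau>0$, so that $(\sigma,t)\mapsto\Phi_t(\sigma)$ is a $C^1$ embedding of $\Sigma\times[-\tau,2\tau]$. By invariance, the planar set
\[
\{|\sigma-a|:\sigma\in\Sigma\cap\mathcal A\}\times[0,\tau]
\]
is a Lipschitz image of part of $\mathcal A$. By (a), it has area zero. So there is a small $r>0$ for which $\mathcal A$ misses the compact set
\[
K=\{\Phi_t(\sigma):|\sigma-a|=r,\ 0\le t\le\tau\}.
\]
Define $\Theta:\R^d\setminus K\to\R/\mathbb Z$ by $\Theta(\Phi_t(\sigma))=t/\tau$ for $|\sigma-a|<r$ and $0\le t\le\tau$, and by $\Theta=0$ elsewhere. This map is continuous. For large $T$, the set $\Phi_T(\mathcal B)\supseteq\mathcal A$ misses $K$, and it is homeomorphic to a ball. On it, $\Theta$ therefore lifts to a continuous real function $W$ with $W(a)=0$.

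Along orbits in $\mathcal A$, the function $W$ is nondecreasing. If $0<W<1$, the orbit is crossing the cylinder and $W$ reaches $1$ within time $\tau$. Hence, for $x\in\mathcal A$,
\[
W(x)>0\ \Longrightarrow\ W(\Phi_t(x))\ge1\quad\text{for all }t\ge\tau .
\]
Take $a'=\Phi_{\tau/2}(a)\in\mathcal L$, so that $W(a')=1/2$. For small $\eta$, uniform continuity and induction give $W(a_j)\ge3/4$ for all $j\ge1$. This contradicts $a_m=a'$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:2}}
\emph{Necessity.} Suppose that $Y(y)=y$ is simulated with small $\eta$. Then $X$ has an equilibrium that repels within a $k$-dimensional invariant graph. In particular the losses have no common minimizer, so $Z>0$. The tangent space of the graph at this equilibrium is invariant under $X'=\tilde X'/Z$, and the restriction has positive trace. By \eqref{eq:trace}, $k<D$.

For sufficiency we need two lemmas, which are also used in Appendix C.

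\begin{lemma}\label{le:2}
Let $\Gamma:(\R^d)^U\to\R^d$ be $C^1$ near $b=(b_i)$, with $\Gamma(b)=0$ and partial Jacobians $\Gamma_i$ at $b$. Given smooth \emph{profiles} $h_i:\R^d\to\R$, put
\[
F_i(x)=\ip{b_i}{x}+\delta^2h_i(x/\delta).
\]
Then $F_i$ has the same Hessian bounds as $h_i$. In the variable $\xi=x/\delta$, the field $X_\delta$ of the equation $\dot x=-\Gamma(g_1,\dots,g_U)$ tends, as $\delta\to0$, to
\[
X_0=-\sum_i\Gamma_i\nabla h_i
\]
in $C^1$ on bounded sets.
\end{lemma}
\begin{proof}
We have $X_\delta=-\delta^{-1}\Gamma(b+\delta\nabla h)$, where $\nabla h=(\nabla h_i)_i$. Its Jacobian is $-\sum_i\partial_i\Gamma(b+\delta\nabla h)\nabla^2h_i$. Both converge uniformly on bounded sets.
\end{proof}

\begin{lemma}\label{le:3}
Let $B\succ0$, and let $V=(V^y,V^z)$ be a smooth field. Suppose that a family of fields equals $(0,-Bz)+\varepsilon V+o(\varepsilon)$ in $C^1$ on the ball of radius $\rho+1$, as $\varepsilon\to0$. Then, for any $\eta>0$ and small $\varepsilon$, it has the properties in Definition~\ref{def:sim} with $Y=V^y(\cdot,0)$.
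\end{lemma}
\begin{proof}
Multiply the perturbation of $(0,-Bz)$ by a fixed cutoff that equals $1$ on the ball of radius $\rho$ and vanishes outside radius $\rho+1$. The global center manifold theorem \cite{vander} states that a perturbation of $(0,-Bz)$ with sufficiently small $C^1$ norm $O(\varepsilon)$ on $\R^d$ has an invariant graph $z=\psi(y)$ with $\|\psi\|_{C^1}=O(\varepsilon)$. Invariance shows that $\Delta=z-\psi(y)$ obeys $\dot\Delta=-B\Delta+O(\varepsilon|\Delta|)$. On the graph and inside the ball, $\dot y/\varepsilon=V^y(y,\psi(y))+o(1)$, which tends to $V^y(y,0)$ in $C^1$.
\end{proof}

Fix $s$ such that $p=p(s)$ satisfies $D_p>k$. Then $p\ne0$. Let $d=k+2$ and $\xi=(y,z)\in\R^k\times\R^2$. We apply Lemma~\ref{le:2} with $|b_i|=s$ and
\[
\Gamma=\sum_iq_iG(g_i)/\varphi(s).
\]
The true field is $X_\delta$ multiplied by $\varphi(s)/Z(\delta\xi)$. This factor tends to a positive constant in $C^1$, so it does not affect Definition~\ref{def:sim}. We use positive rational weights $q_i$ without normalizing them. Normalization does not change \eqref{eq:rule}, and replicating users makes the weights equal.

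A \emph{pair} with direction $u$, profile $h$ and weight $q$ consists of two users with $b_i=\pm su$, the common profile $h$, and weight $q/2$ each. It contributes zero to $\Gamma(b)$ and $-qM_u\nabla h$ to $X_0$.

\emph{Step 1: a neutral subspace.} For each $j\le k$ and each sign, place the extremal $(u,H)$ of Lemma~\ref{le:1} in the plane with ordered basis $(e_j,\pm e_{k+1})$, with $e=e_j$. Extend $H$ by the identity. Create a pair with direction $u$, profile $\frac12\xi^TH\xi$ and weight $1/(2k)$.

The off-diagonal entries of $M_uH$ cancel between the two signs. So these $2k$ pairs contribute $-\operatorname{diag}(aI_k,\beta,\beta')\xi$, where
\[
a=1-D_p/k<0,\qquad\beta'=1 .
\]
Moreover $\beta>0$: the trace of $M_uH$ on the plane is positive, and the other diagonal entry is $1-D_p<0$. Now move every $H$ by the same small fraction toward $\bar\kappa I$. This preserves the diagonal form and the signs, and puts all Hessian eigenvalues inside $(1,\kappa)$.

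Next add $d$ \emph{steering pairs}, with directions $e_1,\dots,e_d$, profile $m|\xi|^2/2$ and weight $\omega$ each. They contribute $-\omega m(d+p)\xi$. Choose a rational $\omega$ and $m\in(1,\kappa)$ with $\omega m(d+p)=-a$. Then
\[
X_0=(0,-Bz),\qquad B=\operatorname{diag}(\beta-a,\beta'-a)\succ0 .
\]

\emph{Step 2: inserting the field.} Let $j<d$, and let $h$ be a function that does not depend on $\xi_d$. Add $h$ to the profile of steering pair $j$, and subtract it from that of steering pair $d$. The training loss is unchanged, while $X_0$ changes by
\begin{equation}\label{eq:steer}
-\omega(M_{e_j}-M_{e_d})\nabla h=-\omega p\,(\partial_jh)\,e_j .
\end{equation}
Modify $Y$ outside the ball of radius $\rho+1$, if necessary, so that $Y(y)+y$ has compact support. For each $j\le k$, apply \eqref{eq:steer} with
\[
h=-\frac{\varepsilon}{\omega p}\int_0^{y_j}Y_j(y_1,\dots,y_{j-1},t,y_{j+1},\dots,y_k)\,dt .
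\]
These functions have Hessians of size $O(\varepsilon)$ on all of $\R^d$. For small $\varepsilon$, the Hessian eigenvalues of all profiles thus stay in a compact subset of $(1,\kappa)$, and
\begin{equation}\label{eq:X0}
X_0=(\varepsilon Y(y),-Bz).
\end{equation}
Choose $\delta$ so that the error in Lemma~\ref{le:2} is at most $\varepsilon^2$ on the ball of radius $\rho+1$. Lemma~\ref{le:3} then shows that $Y$ is simulated.

\emph{Step 3: part (a).} Fix a small $\varepsilon$. Since $Y(y)=-y$ for $|y|\ge1$, \eqref{eq:X0} gives $\ip{X_0}{\xi}\le-c|\xi|^2$ for $|\xi|\ge2$ and some $c>0$. Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For small $\iota>0$, put
\[
\vartheta(\xi)=\chi\Big(\iota\log\frac{|\xi|}{\rho+1}\Big),\qquad
\hat h_i=\vartheta h_i+(1-\vartheta)\frac{\bar\kappa|\xi|^2}2 .
\]
Then $\hat h_i=h_i$ on the ball of radius $\rho+1$. Outside it, $h_i=O(|\xi|^2)$, $\nabla h_i=O(|\xi|)$, $\nabla\vartheta=O(\iota/|\xi|)$ and $\nabla^2\vartheta=O(\iota/|\xi|^2)$. Therefore
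\begin{align*}
\nabla\hat h_i&=\vartheta\nabla h_i+(1-\vartheta)\bar\kappa\xi+O(\iota|\xi|),\\
\nabla^2\hat h_i&=\vartheta\nabla^2h_i+(1-\vartheta)\bar\kappa I+O(\iota).
\end{align*}
For small $\iota$, the profiles $\hat h_i$ satisfy \eqref{eq:class}. Since every $M_u$ is positive definite, their limit field has negative inner product with $\xi$ whenever $|\xi|\ge2$. Put $\rho'=(\rho+1)e^{1/\iota}$. By Lemma~\ref{le:2}, $\ip{X_\delta}{\xi}<0$ on the compact set $2\le|\xi|\le\rho'$ when $\delta$ is small.

For $|\xi|\ge\rho'$, the gradients of a pair are $\pm su+\Delta$, with $\Delta=\delta\bar\kappa\xi$. The pair contributes to $\Gamma$ a positive multiple of $G(su+\Delta)-G(su-\Delta)$. By \eqref{eq:DG}, this vector has positive inner product with $\Delta$. Hence $\ip{X_\delta}{\xi}<0$ for all $|\xi|\ge2$, and the simulation is global.

\emph{Step 4: part (b).} Start again from Step 1. Diagonalizing the quadratic part of each component of $Y$, write
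\[
Y(y)=Cy+\sum_l\ip{c_l}{y}^2a_l,
\]
with $c_l\in\R^k$ and $a_l\in\{\pm e_1,\dots,\pm e_k\}$. Write $\varphi(|g|)=f(|g|^2)$, and evaluate $f'\ne0$ and $f''$ at $s^2$. For $|b|=s$, the second-order Taylor term of $G(b+\Delta)$ is
\begin{equation}\label{eq:second}
f'\big(|\Delta|^2b+2\ip b\Delta\Delta\big)+2f''\ip b\Delta^2b .
\end{equation}
It is odd in $b$, so a pair with a quadratic profile has no second-order term.

For each $l$, add two users of weight $\omega'$. The first has offset $b^{(l)}=-\operatorname{sign}(f')\,s\,a_l$ and the quadratic profile with Hessian
\[
\bar\kappa I+\tau\big(c_le_{k+1}^T+e_{k+1}c_l^T\big),
\]
where $\tau>0$ is small. The second has offset $-b^{(l)}$ and Hessian $\bar\kappa I$. Their contributions to $\Gamma(b)$ cancel. At $(y,0)$, their values of $\Delta$ are $\bar\kappa y+\tau\ip{c_l}{y}e_{k+1}$ and $\bar\kappa y$. By \eqref{eq:second}, the $y$-component of their second-order contribution to $-\Gamma$ is
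\[
\gamma_0\ip{c_l}{y}^2a_l,\qquad\gamma_0=\omega'|f'|\tau^2s/\varphi(s)>0 .
\]
Their linear contribution is $O(\omega')$ and does not couple $\xi_d$ to the other coordinates. Fix $\omega'$ small, and cancel this contribution on the first $d-1$ coordinates by \eqref{eq:steer} with quadratic functions $h$. The remaining entry only increases $B$. In the same way, add the linear field $(\delta\gamma_0Cy,0)$.

All losses are now quadratic and satisfy \eqref{eq:class}. Taylor's formula gives $X_\delta=(0,-Bz)+\delta V+O(\delta^2)$ in $C^1$ on bounded sets, with $V^y(y,0)=\gamma_0Y(y)$. Apply Lemma~\ref{le:3} with $\varepsilon=\delta$. \hfill$\square$

\emph{Proof of Corollary \ref{co:1}.} Use Steps 1--3 with $k=2$ and
\[
Y(y)=\sigma_1(|y|^2)\,y+\sigma_2(|y|^2)\,(-y_2,y_1).
\]
Here $\sigma_1,\sigma_2$ are smooth functions with no common zero, $\sigma_1(0)=1$, and $(\sigma_1,\sigma_2)=(-1,0)$ on $[1,\infty)$. The only zero of \eqref{eq:X0} is the origin. It is nondegenerate and has eigenvalues with real part $\varepsilon$. For small $\delta$, the field $X$ therefore has exactly one equilibrium $\bar x$, it is smooth near $\bar x$, and $X'(\bar x)$ has an eigenvalue with positive real part.

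Pemantle's theorem \cite[Thm.~1]{pemantle} states that, for the given learning rates, convergence to such an equilibrium has probability zero under the following condition. Near the equilibrium, the noise $\Xi_t$ is bounded, and the conditional mean of $\ip{\Xi_t}{v}_+$ is bounded below by a positive constant for all unit vectors $v$.

This condition holds here. For each $v$, some steering user has $\ip{-g_i}{v}\ge s/(2\sqrt d)$ near $\bar x$. That user is drawn $R$ times with probability bounded below, and $X$ is small near $\bar x$. So almost surely the bounded sequence $(x_t)$ has a limit point other than $\bar x$. By invariance, $\mathcal L$ contains the whole nonconstant orbit of that point. \hfill$\square$

\subsection{Proof of Theorem \ref{th:3}}
Let $A$ be a diagonal $n\times n$ matrix with distinct entries, and let $c\in\R^n$ have no zero entry. It suffices to simulate
\begin{equation}\label{eq:lure}
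\dot y=-Ay+c\,N(y)
\end{equation}
for one such pair $(A,c)$ and every smooth $N$. To see this, we use the controllable canonical form of linear control theory. The vectors $c,Ac,\dots,A^{n-1}c$ are independent by Vandermonde's determinant. So there is $\ell$ with $\ell^TA^jc=0$ for $j\le n-2$ and $\ell^T(-A)^{n-1}c=1$. The functions $v_j=\ell^T(-A)^{j-1}y$, $1\le j\le n$, are linear coordinates. They satisfy $\dot v_j=v_{j+1}$ for $j<n$ and $\dot v_n=\ell^T(-A)^ny+N(y)$, which is \eqref{eq:scalar} for a suitable $N$. Since Definition~\ref{def:sim} concerns a ball, we may take $N$ compactly supported.

\emph{Part (a).} Let $d=n$, and let $u$ be a unit vector with no zero entry. Besides user $0$, take one user with offset $u$, a group of $m$ users with offset $u/m$, and a group of $m$ users with offset $-u/m$. Over these users, $\sum|b_i|=3$ and $\sum|b_i|b_i=u$. Hence $\Gamma=\sum_iw_ig_i$ vanishes at $b$ if $b_0=-(1-\alpha)u/(3\alpha)$. Its partial Jacobians, summed within each group, are
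\begin{align*}
\Gamma_0&=\alpha I,\qquad\Gamma_1=(1-\alpha)\big(\tfrac13I+\tfrac29uu^T\big),\\
\Gamma_\pm&=(1-\alpha)\big(\tfrac13(I+uu^T)\mp\tfrac m9uu^T\big).
\end{align*}
Let $H_0$ be diagonal with distinct entries in $[1,\kappa]$, and let $h$ be smooth with compact support. Use the profiles
\[
h_0=\tfrac12\xi^TH_0\xi,\quad h_1=\tfrac{\bar\kappa}2|\xi|^2,\quad h_\pm=\tfrac{\bar\kappa}2|\xi|^2\pm\frac hm .
\]
With $A=\alpha H_0+(1-\alpha)\bar\kappa I$, Lemma~\ref{le:2} gives
\[
X_0=-A\xi+\tfrac29(1-\alpha)\big(\ip{u}{\nabla h}-4\bar\kappa\ip u\xi\big)u,
\]
which does not depend on $m$. Integrating along $u$ and cutting off, we choose $h$ so that $X_0=-A\xi+uN(\xi)$ on the required ball. Then take $m$ large enough for $h_\pm$ to satisfy \eqref{eq:class}, and finally take $\delta$ small. No $z$-coordinates are needed.

\emph{Part (b).} Let $d=n+1$ and $b_i=su_i$, where the $u_i$ are the $U$-th roots of unity in a fixed plane. By symmetry $w_i=1/U$ at $b$, so $\Gamma(b)=0$. Put $w'=\partial w_1/\partial s_1>0$. The weights sum to one, so $\partial w_l/\partial s_i=-w'/(U-1)$ for $l\ne i$. Using $\sum_lu_l=0$, we find
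\[
\Gamma_i=\frac1UI+\frac{w'sU}{U-1}\,u_iu_i^T .
\]
The matrix $M=\sum_i\Gamma_i$ is positive definite. Since $U\ge3$, the matrices $\Gamma_1$ and $\Gamma_2$ are not proportional. So one of them, say $\Gamma_1$, is not proportional to $M$. Put $Q=M^{-1/2}\Gamma_1M^{-1/2}$, and choose a unit vector $e$ that is not an eigenvector of $Q$.

Write $M^{-1/2}\xi=(y,z)$ in orthonormal coordinates, with $z$ along $e$. The $y$-component $c$ of $Qe$ is nonzero, and we rotate the $y$-coordinates so that none of its entries is zero. Give every user the profile
\[
\tfrac12y^TAy+z^2/(2\varepsilon),\qquad A=\operatorname{diag}(2,\dots,n+1),
\]
and subtract $\chi(z)N(y)$ from the profile of user $1$. Here $\chi$ is smooth with compact support, $\chi(z)=z$ near $0$, and $\sup|\chi|\cdot\sup\|\nabla^2N\|\le1$. In each Hessian the $y$-block is at least $I$, the mixed entries are bounded independently of $\varepsilon$, and the $z$-entry is $1/\varepsilon+O(1)$. For small $\varepsilon$, all profiles are therefore strongly convex with bounded Hessians.

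In the coordinates $(y,z)$, the limit field of Lemma~\ref{le:2} is $-(Ay,z/\varepsilon)+Q\nabla(\chi N)$. After multiplication by $\varepsilon$, it becomes $(0,-z)+\varepsilon V$, where $V$ does not depend on $\varepsilon$ and $V^y(y,0)=-Ay+cN(y)$. Choose $\delta$ small in terms of $\varepsilon$. Lemma~\ref{le:3} then shows that \eqref{eq:lure} is simulated. \hfill$\square$

\end{document}
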